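# Gaussian Mixture Model with Rare Events: How Much Can Selected Labels Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-class Gaussian mixture with a rare class, in which a share $\kappa$ of the observations can be labeled. With randomly placed labels, the spectral gap of the Mixed EM (MEM) algorithm is known to be about $\kappa$. We determine how far it can be raised by choosing which observations to label. The dimension and the two components are fixed, and $\kappa$ is small but no smaller than the rare-class probability $\alpha$. The best gap of the population operator is then of order $\Psi(\kappa)$, an explicit function that includes all logarithmic factors. It equals $\kappa^{1/\lambda+o(1)}$ if the largest variance ratio $\lambda$ exceeds one, and $\kappa^{1+o(1)}$ otherwise. For equal covariances and distinct means we find the leading constant. It is attained by labeling three thin slabs, while labeling the most probable rare events loses a factor of at least order $\log^2(1/\kappa)$. In a sample of size $N$ with $N\alpha\Psi(\kappa)\ge1$, the same limit on the gap holds for every choice of labels, at every fixed point near the truth. Finally, once $N\alpha\Psi(\kappa)$ exceeds a constant multiple of $\log^2(1/\kappa)$, the local minimax error for the rare class, over all adaptive labeling strategies and all estimators, is of order $\{N\alpha\Psi(\kappa)\}^{-1/2}$.

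**Keywords:** Rare Events Data, Gaussian Mixture Model, EM Algorithm, Optimal Design, Minimax Lower Bound

## 1. Introduction

This article concerns binary data in which one class has a very small probability and labels are costly. Fraud screening and lesion detection are typical examples. Features are recorded for a large pool, and an expert inspects only part of it. The analyst can usually decide which part.

Rare events make the EM algorithm for a Gaussian Mixture Model (GMM) slow. Its local rate is the largest fraction of missing information (Dempster et al., 1977). Ma et al. (2000) related this rate to the overlap of the components, and Naim and Gildea (2012) observed the slowdown under unbalanced weights. Li et al. (2024) showed that the contraction operator acquires a unit eigenvalue as the rare-class probability $\alpha$ tends to zero. Their remedy, the MEM algorithm, labels a random share $\kappa$ of the data, which lowers that eigenvalue to $1-\kappa$. Sula and Zheng (2022) obtained a related contraction factor for fixed weights. In both analyses the labels are placed without regard to the features.

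A second literature studies label selection for statistical efficiency. Chaudhuri et al. (2015) select labels through the Fisher information, and Wang (2020) studies subsampling of rare events data whose labels are known. The closest work is Fu and Ning (2026), who consider imbalanced logistic regression with $m$ labels from a pool of size $N$. They sample from a band of probability $P_S$ around the Bayes boundary and spend any remaining labels at random. Up to logarithms, their effective sample size is $\min(m,NP_S+m\alpha)$, with a matching lower bound for a specified class of sampling schemes. They allow growing dimension and non-Gaussian features, which we do not. For Gaussian classes with a common covariance, however, $P_S$ decays faster than any power of $\alpha$. When $m\ge N\alpha$, their effective sample size therefore reduces to $m\alpha$, that of random labeling.

We ask for the best that any selection of labels can do in the range $m\ge N\alpha$. We reduce the spectral gap to an extremal problem for quadratic polynomials. A single polynomial then certifies the bound for all selections, and an explicit design attains it.

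Our contributions are as follows, for fixed components and small $\kappa=m/N\geq\alpha$. First, we find the order of the best population gap for every pair of Gaussian components. Second, for equal covariances and distinct means, we find the exact constant and an asymptotically optimal design. Third, we extend the limit on the gap to finite samples and arbitrary sets of labels, at fixed points near the truth. Fourth, we obtain the local minimax rate over all adaptive strategies, with no logarithmic loss. For a common covariance and Mahalanobis distance $\Delta>0$, the effective sample size is of order
$$m\alpha\,\exp\big\{\Delta\sqrt{2\log(1/\kappa)}\big\}\big/\log^2(1/\kappa).$$
This exceeds $m\alpha$ by more than any power of $\log(1/\kappa)$.

Section 2 treats labeling by a fixed design, and Section 3 treats adaptive labeling. Section 4 concludes. All proofs are in the Appendix.

## 2. Labeling by Design

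### 2.1 Problem Setup

Let $(X_i,Y_i)$, $1\le i\le N$, be independent, with $P(Y_i=1)=\alpha$ and $X_i\mid Y_i=j\sim N(\mu_j,\Sigma_j)$ on $\mathbb R^p$. Write $\theta=(\alpha,\mu_0,\Sigma_0,\mu_1,\Sigma_1)$. Let $\phi_j$, $P_j$ and $E_j$ denote the density, law and expectation in class $j$, and put
$$f=\alpha\phi_1+(1-\alpha)\phi_0,\qquad L=\phi_1/\phi_0,\qquad \pi=\alpha\phi_1/f .$$

All features are observed, and $m=\kappa N$ labels can be bought. Thus $\kappa$ is a share of the whole pool; Li et al. (2024) use the same letter for the ratio of labeled to unlabeled data. We assume throughout that
$$0<\alpha\le\kappa\le\kappa_0. \tag{1}$$
The budget is therefore at least the expected number of rare events. The setting of Li et al. (2024), with $\kappa$ fixed and $\alpha\to0$, is covered for every $\kappa\le\kappa_0$. The positive constants $\kappa_0,c,C$, and those implied by $\asymp$, depend only on the two fixed components.

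Let $\lambda$ be the largest eigenvalue of $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$, and let $k$ be its multiplicity. Let $\Delta$ be the length of the projection of $\Sigma_0^{-1/2}(\mu_1-\mu_0)$ onto the corresponding eigenspace. Put
$$t=\sqrt{2\log(1/\kappa)},\qquad \gamma=1-1/\lambda .$$

### 2.2 The MEM Algorithm

Given a labeled set $S$, the MEM algorithm assigns observation $i$ the minor-class weight $Y_i$ if $i\in S$, and its current posterior probability otherwise. It then updates $\theta$ by weighted proportions, means and covariances.

A *design* is a measurable function $s:\mathbb R^p\to[0,1]$, the probability of labeling a point with given features. Its cost is $E_fs$. Replacing sample averages by expectations gives the population MEM map, which has the true $\theta$ as a fixed point. Let $\rho(s)$ be the spectral radius of its Jacobian there. We study the best spectral gap
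$$G(\alpha,\kappa)=\sup\{1-\rho(s):E_fs\le\kappa\}.$$
In the linearized iteration, shrinking the slowest error component by a fixed factor takes of order $1/\{1-\rho(s)\}$ steps.

### 2.3 Numerical Convergence Analysis

Define $\Psi=\Psi(\kappa)$ by the following table.

| Case | Components | $\Psi(\kappa)$ |
|---|---|---|
| I | $\lambda<1$, or $\lambda=1$ and $\Delta=0$ | $\kappa$ |
| II | $\lambda=1$, $\Delta>0$ | $\kappa\, e^{\Delta t}\,t^{-4}$ |
| III(a) | $\lambda>1$, $\Delta=0$ | $\kappa^{1/\lambda}\,t^{(k-2)\gamma-4}$ |
| III(b) | $\lambda>1$, $\Delta>0$, $k\ge2$ | $\kappa^{1/\lambda}e^{\Delta t/\lambda}\,t^{(k-3)\gamma/2-4}$ |
| III(c) | $\lambda>1$, $\Delta>0$, $k=1$ | $\kappa^{1/\lambda}e^{\Delta t/\lambda}\,t^{-\gamma-8}$ |

**Theorem 1.** *Under (1), $c\Psi(\kappa)\le G(\alpha,\kappa)\le C\Psi(\kappa)$.*

The theorem has three consequences. First, $\Psi(\kappa)\to0$ as $\kappa\to0$. No design keeps the gap away from zero with a vanishing share of labels, so the positive share assumed by Li et al. (2024) is necessary.

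Second, selection can change the exponent. As $\alpha\to0$, random labeling needs a share $\delta$ to reach a gap $\delta$. If $\lambda>1$, the necessary and sufficient share under selection is $\delta^{\lambda+o(1)}$.

Third, the table covers all pairs of components. In Case I, where $L$ is bounded, random labeling is already optimal in order. In every other case it is not.

The optimal order can be attained without knowing $\theta$ exactly. Suppose an independent pilot estimates $\log\alpha$, the means and the covariances with error $o(t^{-2})$. Consider designs supported within estimated Mahalanobis distance $3t$ of the major class. On that region the estimated densities are uniformly correct up to a factor $1+o(1)$. Hence so are the cost and the criterion $\Gamma$ defined in Appendix A.1. By Lemmas 1 and 3, a design that nearly maximizes the estimated $\Gamma$ at estimated cost $\kappa/2$ is affordable and has gap at least $c\Psi$.

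### 2.4 Equal Covariance Matrices

Suppose $\Sigma_1=\Sigma_0$ and $\mu_1\ne\mu_0$, as in the simulations of Li et al. (2024). Choose coordinates with $P_0=N(0,I)$ and $P_1=N(\Delta e_1,I)$. Let $D>2$ and $v_1>0$ solve
$$e^D=\frac{D+2}{D-2},\qquad v_1^2+(D-2)(v_1-1)=(D-2)e^{-v_1}.$$
Put $v_0=0$, $v_2=v_1+D$, and
$$M=(D-2)e^{-v_1},\qquad \omega_j=\frac{Me^{v_j}}{\prod_{i\ne j}|v_j-v_i|}.$$
Numerically, $v_1\approx0.610$, $v_2\approx3.010$, $16M^2\approx0.753$ and $(\omega_0,\omega_1,\omega_2)\approx(0.118,0.273,0.609)$.

**Theorem 2.** *Assume $\Sigma_1=\Sigma_0$ and $\mu_1\neq\mu_0$. As $\kappa\to0$, uniformly in $0<\alpha\le\kappa$,*
$$G(\alpha,\kappa)=\{1+o(1)\}\,\frac{16M^2\,\kappa\, e^{\Delta t-\Delta^2/2}}{(\Delta t)^4}.$$
*This value is attained by labeling all points in three slabs of vanishing width. The slabs lie at $x_1=t-2v_j/\Delta$ and receive asymptotic shares $\omega_j$ of the budget. The design that labels the share $\kappa$ with the largest posterior probability has gap at most $Ct^{-4}G(\alpha,\kappa)$.*

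Labeling the highest posterior probabilities finds the most rare events. However, it finds them at almost the same value of $x_1$, and cannot separate the weight, mean and variance of the minor class. The optimal design spends about 61% of its budget on the least suspicious of its three slabs. The link between optimal designs and Chebyshev polynomials is classical (Kiefer and Wolfowitz, 1959; Pukelsheim and Studden, 1993), and our proof uses it. The theorem is asymptotic, and we do not offer its formula as an approximation for moderate $\kappa$.

## 3. Adaptive Labeling

### 3.1 Numerical Convergence Analysis

In practice one may inspect the whole pool and choose labels sequentially. We show that this does not improve the order of the gap. Define
$$d(\theta',\theta)=|\log(\alpha'/\alpha)|+|\mu_1'-\mu_1|+\|\Sigma_1'-\Sigma_1\|,$$
$$\mathcal N=\big\{\theta':d(\theta',\theta)\le t^{-2},\ \ |\mu_0'-\mu_0|+\|\Sigma_0'-\Sigma_0\|\le\Psi\big\},\qquad n_*=N\alpha\Psi(\kappa).$$

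**Theorem 3.** *Assume (1) and $n_*\ge1$, and let $0<\eta<1$. With probability at least $1-\eta$, the following holds simultaneously for all sets $S$ with $|S|\le m$. At every fixed point in $\mathcal N$ of the sample MEM map with labeled set $S$, the Jacobian has an eigenvalue of at least $1-C\Psi(\kappa)/\eta$.*

The set $S$ may even be chosen with knowledge of $\theta$ and of all the labels. For given $(\alpha,\kappa)$, the neighborhood $\mathcal N$ does not shrink with $N$, so it contains any consistent fixed point with probability tending to one.

### 3.2 Statistical Efficiency

The same function limits every other algorithm. A *strategy* observes $X_1,\dots,X_N$, queries at most $m$ labels by any sequential randomized rule, and returns an estimator $\widehat\theta$.

**Theorem 4.** *Assume (1).*

*(i) There is a parameter $\theta'$, with the same major component as $\theta$, such that every strategy satisfies*
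$$\max_{\tilde\theta\in\{\theta,\theta'\}}P_{\tilde\theta}\Big\{|\log(\widehat\alpha/\tilde\alpha)|\ge c\min\big(1,n_*^{-1/2}\big)\Big\}\ge\frac14 .$$
*If $n_*\ge t^4$, then $\theta'\in\mathcal N$.*

*(ii) Let $0<\eta<1$ and $n_*\ge Ct^4/\eta$. There is a nonsequential strategy, which uses the center $\theta$ of $\mathcal N$ to select labels, such that*
$$\inf_{\theta'\in\mathcal N}P_{\theta'}\big\{d(\widehat\theta,\theta')\le C(\eta n_*)^{-1/2}\big\}\ge1-\eta .$$

With all labels observed, the effective sample size for the minor class is $N\alpha$. Theorem 4 says that the largest fraction of it that a budget $\kappa$ can retain is of order $\Psi(\kappa)$. Part (i) also shows that $N\alpha\Psi(\kappa)\to\infty$ is necessary for estimating $\alpha$ with vanishing relative error.

## 4. Concluding Remarks

For fixed Gaussian components and a small labeled share $\kappa\ge\alpha$, one function $\Psi(\kappa)$ gives both the best local speed of MEM and the best local statistical accuracy.

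Several questions remain. We attain the optimal gap for the population operator, and our finite-sample result for MEM is only the impossibility bound. We have not computed the leading constant for unequal covariances. Our constants also depend on $p$, so image data with many features would call for a separate analysis.

## Appendix A. Proofs

The MEM map is affine equivariant. We may therefore take $P_0=N(0,I)$ and $\Sigma_1$ diagonal. Write $x=(z,y)$, where $z\in\mathbb R^k$ holds the coordinates of variance $\lambda$ and has mean $\Delta e_1$ under $P_1$.

Let $\mathcal Q$ be the space of polynomials of degree at most two, with $\|g\|^2=E_1g^2$. We use freely that all fixed norms on $\mathcal Q$ are equivalent. We take $\kappa_0$ small, so in particular $\kappa\le\Psi\le t^{-2}$.

### A.1 The Contraction Operator

We first recall the missing-information formula of Dempster et al. (1977). The law of $(X,Y)$ is a regular exponential family, with sufficient statistic
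$$U=\big(Y,\ YX,\ Y\,\mathrm{vech}(XX^\top),\ (1-Y)X,\ (1-Y)\,\mathrm{vech}(XX^\top)\big).$$
The MEM step at $\theta'$ sets the mean of $U$ equal to $N^{-1}\{\sum_{i\in S}U_i+\sum_{i\notin S}E_{\theta'}(U\mid X_i)\}$. The derivatives of $E_{\theta'}U$ and $E_{\theta'}(U\mid X)$ in the natural parameter are the corresponding covariance matrices. Hence, at a fixed point, the Jacobian is similar to
$$\Big\{N^{-1}\sum_{i\notin S}\mathrm{Cov}_{\theta'}(U\mid X_i)\Big\}\,\mathrm{Cov}_{\theta'}(U)^{-1}. \tag{2}$$
Li et al. (2024) center each covariance update at the old mean. This adds the outer product of the change in the mean, and affects neither the fixed points nor the Jacobians there.

The eigenvalues of (2) are real and nonnegative, and the largest is the maximum of a Rayleigh quotient. The affine functions of $U$ are exactly $H=Yg_1(X)+(1-Y)g_0(X)$ with $g_0,g_1\in\mathcal Q$. In the population version this gives
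$$\rho(s)=\max_H \frac{E\{(1-s)\mathrm{Var}(H\mid X)\}}{\mathrm{Var}\,H}.$$
Adding a constant to $H$ leaves the numerator unchanged, so $\mathrm{Var}\,H$ may be replaced by $EH^2$. Therefore
$$1-\rho(s)=\min_{H\neq0}\frac{E(sH^2)+E\big[(1-s)\{E(H\mid X)\}^2\big]}{EH^2}. \tag{3}$$
For a bounded function $h\ge0$, put $\Gamma(h)=\min_{g\in\mathcal Q,\ \|g\|=1}E_1(hg^2)$.

**Lemma 1.** *Under (1), every design of cost at most $\kappa$ satisfies*
$$(1-C\alpha)\,\Gamma(s)\le1-\rho(s)\le\Gamma\{s+(1-s)\pi\}.$$

*Proof.* The upper bound is (3) with $g_0=0$, since $\pi f=\alpha\phi_1$.

For the lower bound, let $B$ be the unit ball. On $B$ we have $\pi\le C\alpha\le1/2$, and so
$$\{E(H\mid X)\}^2=\{\pi g_1+(1-\pi)g_0\}^2\ge g_0^2/8-C\alpha^2g_1^2 .$$
Also,
$$E_f\{(1-s)1_Bg_0^2\}\ge \tfrac12E_0(1_Bg_0^2)-\kappa\sup_Bg_0^2\ge cE_0g_0^2 .$$
The second term $J$ in the numerator of (3) thus satisfies $J\ge c_1E_0g_0^2-C\alpha^2E_1g_1^2$ for a constant $c_1>0$.

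For every $A>0$ we have $\Gamma(s)\le E_1s\le 2A\kappa+P_1(L>A)$. Hence $\Gamma(s)\le c_1$ if $\kappa_0$ is small. Since $J\ge0$, the numerator of (3) is at least
$$\alpha\Gamma(s)E_1g_1^2+\frac{\Gamma(s)}{c_1}J\ \ge\ (1-C\alpha)\,\Gamma(s)\big\{\alpha E_1g_1^2+E_0g_0^2\big\}.$$
The expression in braces is at least $EH^2$. ∎

### A.2 Proof of Theorem 1

The proof rests on two lemmas. The first is a certificate of Neyman–Pearson type, and the second constructs a design.

**Lemma 2.** *There are $q\in\mathcal Q$ and $\tau>0$, depending on $\kappa$, such that $\|q\|=1$, $|E_1q|\ge1/2$, $q\le C$, $|q(x)|\le C(1+|x|^2/t^2)$, and*
$$\tau\kappa+E_0(Lq^2-\tau)_+\le C\Psi. \tag{4}$$

**Lemma 3.** *Under (1), there is a design $s$ of cost at most $\kappa$, supported in $\{|x|\le2t\}$, with $\Gamma(s)\ge c\Psi$.*

For $0\le h\le1$ we have $hLq^2\le\tau h+(Lq^2-\tau)_+$. Thus (4) gives
$$E_1(hq^2)\le C\Psi\quad\text{whenever }0\le h\le1\text{ and }E_0h\le4\kappa. \tag{5}$$
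Now $E_0\pi\le\alpha/(1-\alpha)\le2\kappa$, and $E_0s\le2\kappa$ for every design of cost at most $\kappa$. Applying (5) to $h=s+(1-s)\pi$ and using Lemma 1 gives $G\le C\Psi$. Lemmas 1 and 3 give $G\ge c\Psi$.

We now prove Lemmas 2 and 3 together, case by case. For Lemma 3 it is enough to find a function $0\le s\le C$ with the stated support, $E_0s\le C\kappa$ and $\Gamma(s)\ge c\Psi$. Its cost is then at most $C(\kappa+\alpha)\le 2C\kappa$, and we can rescale it by a constant.

For Lemma 2, outside Case I, we give a polynomial $\tilde q$ and a number $\tilde\tau$, and set $q=\tilde q/\|\tilde q\|$ and $\tau=\tilde\tau/\|\tilde q\|^2$. Each $\tilde q$ is a constant of size $\asymp t^2$ plus a polynomial of norm $O(t)$, and satisfies $\tilde q\le Ct^2$. The four side conditions on $q$ follow, so only (4) needs checking.

**Case I.** Here $L$ is bounded. Take $q=1$, $\tau=\sup L$ and $s=\kappa1_B$.

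**Case II.** Here $L=e^{\Delta x_1}L_y(y)$, with $L_y$ positive, continuous and bounded. Take $\tilde q=-(x_1-t)^2$. With $\tilde\tau=Ce^{\Delta t}$ we have $L\tilde q^2\le\tilde\tau$ on $\{x_1\le t\}$. Moreover,
$$E_1(\tilde q^2;\,x_1>t)\le Ce^{-(t-\Delta)^2/2}\le C\kappa e^{\Delta t}.$$
Division by $\|\tilde q\|^2\asymp t^4$ gives (4).

Let $s=\kappa/\phi_0$ on the box $\mathcal B=[t-1,t]\times[-1,1]^{p-1}$, and $s=0$ elsewhere. Then $s\le C$ and $E_0s\le C\kappa$. Translation by $te_1$ changes the norm of a quadratic by a factor of at most $Ct^2$. Hence
$$E_1(sg^2)\ge c\kappa e^{\Delta t}\int_{\mathcal B}g^2\ge c\kappa e^{\Delta t}t^{-4}\|g\|^2 .$$

**Case III: preliminaries.** Put $b=\Delta/(\lambda-1)$, $w=z+be_1$ and $V=|w|^2/2$. Completing the square gives $L=Ce^{\gamma V}L_y(y)$, where $L_y$ is the likelihood ratio of $y$. All coordinates of $y$ have variance below $\lambda$ under $P_1$. We can therefore fix $\beta>1/\gamma$ with $E_0L_y^\beta<\infty$.

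Under $P_0$, $V$ is independent of $y$. By polar coordinates, its density on $[1,\infty)$ is comparable to
$$\psi(v)=v^\nu e^{-v+b\sqrt{2v}},\qquad \nu=\begin{cases}(k-2)/2,&b=0,\\ (k-3)/4,&b>0.\end{cases}$$
Let $T$ be the large solution of $\psi(T)=\kappa$, and put $r=\sqrt{2T}$. Then $(r-b)^2=t^2+b^2+2\nu\log T$, so $r=t+b+o(1)$. Since $\gamma b=\Delta/\lambda$,
$$\kappa e^{\gamma T}\asymp\kappa^{1/\lambda}e^{\Delta t/\lambda}t^{2\nu\gamma}. \tag{6}$$
Thus $\Psi\asymp\kappa e^{\gamma T}r^{-4}$ in Cases III(a,b), and $\Psi\asymp\kappa e^{\gamma T}r^{-8}$ in Case III(c).

Put $\Lambda=Le^{-\gamma T}$. We claim that, for each fixed $j\ge0$,
$$E_0\big\{(1+|V-T|)^j\min(\Lambda,\Lambda^\beta)\big\}\le C_j\kappa. \tag{7}$$
The derivative of $v+\log\psi(v)$ tends to zero. Hence $\psi(T+u)\le C_\epsilon\kappa e^{-u+\epsilon|u|}$ whenever $T+u\ge1$. Fix $0<\epsilon<\min(1-\gamma,\beta\gamma-1)$. Bound the minimum in (7) by $\Lambda$ on $\{V>T\}$, and by $\Lambda^\beta$ elsewhere. The region $\{V\ge1\}$ then contributes at most
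$$C\kappa\int_0^\infty(1+u)^j\big\{e^{-(1-\gamma-\epsilon)u}+e^{-(\beta\gamma-1-\epsilon)u}\big\}du\le C\kappa .$$
The region $\{V<1\}$ contributes at most $CT^je^{-\beta\gamma T}\le C\kappa$, because $\kappa=e^{-T+o(T)}$. This proves (7). We combine it with the elementary inequality
$$(a\Lambda-1)_+\le(1+a)^\beta\min(\Lambda,\Lambda^\beta),\qquad a\ge0. \tag{8}$$

**Case III: the certificate.** In Cases III(a,b), take $\tilde q=T-V$ and $\tilde\tau=e^{\gamma T}$. By (7) and (8), $E_0(L\tilde q^2-\tilde\tau)_+\le C\tilde\tau\kappa$. This gives (4).

In Case III(c), take $\tilde q=-(w-r)^2$ and $\tilde\tau=e^{\gamma T}r^{-4}$. Then
$$(L\tilde q^2-\tilde\tau)_+=\tilde\tau(a\Lambda-1)_+,\qquad a=r^4(w-r)^4 .$$
On $\{w\ge0\}$ we have $a\le16|V-T|^4$, so (7) and (8) apply directly.

On $\{w<0\}$ we have $a\le Cr^8(1+|V-T|)^2$. The reflection $w\mapsto-w$ preserves $V$ and $\Lambda$, and the $P_0$-density at $-|w|$ is $e^{-2b|w|}$ times that at $|w|$. Furthermore,
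$$r^{8\beta}e^{-2b|w|}\le C(1+|V-T|)^{4\beta},$$
since either $|w|\ge r/2$ or $T-V\ge3r^2/8$. So (7) and (8) apply on this half as well. Again $E_0(L\tilde q^2-\tilde\tau)_+\le C\tilde\tau\kappa$, which gives (4).

**Case III: the design.** Let $s$ be the indicator of $\{w\in\mathcal A,\ y\in[-1,1]^{p-k}\}$, with $\mathcal A$ specified below. In each subcase $V=T+O(1)$ on $\mathcal A$, so $L\asymp e^{\gamma T}$ and $|x|\le2t$ on the support of $s$.

Expand a quadratic in polynomials of $y$ that are orthonormal under $P_0(\cdot\mid y\in[-1,1]^{p-k})$. The coefficients are quadratics in $w$. It therefore suffices to show that $P_0(\mathcal A)\asymp\kappa$ and that, for quadratics $g$ in $w$,
$$E_0(g^2\mid\mathcal A)\ge cK^{-2}\|g\|^2, \tag{9}$$
with $K=r^2$ in Cases III(a,b) and $K=r^4$ in Case III(c).

In each subcase we parametrize $\mathcal A$ by a fixed compact set, on which the $P_0$-density is $\asymp\kappa$. We then list $(k+1)(k+2)/2$ quadratics, each of norm at most $CK$, that converge uniformly on that set to linearly independent functions. Their Gram matrix under $P_0(\cdot\mid\mathcal A)$ is then bounded below. So they form a basis, and (9) follows.

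*(a)* Let $w=\sqrt{2(T+v)}\,\sigma$, with $v\in[0,1]$ and $\sigma$ on the unit sphere. The density of $(v,\sigma)$ is $\asymp\psi(T)=\kappa$. Use
$$1,\quad v=V-T,\quad w_j/r,\quad w^\top Aw/r^2,$$
where $A$ runs over a basis of the symmetric traceless matrices. The limits are $1$, $v$, $\sigma_j$ and $\sigma^\top A\sigma$.

*(b)* Let $w=(w_1,\sqrt r\,\zeta)$, with $\zeta\in\mathbb R^{k-1}$, $|\zeta|\le1$, $v\in[0,1]$ and $w_1=(r^2+2v-r|\zeta|^2)^{1/2}$. Then $V=T+v$, and $u=w_1-r$ converges uniformly to $-|\zeta|^2/2$. The density of $(v,\zeta)$ is proportional to
$$e^{-V+bw_1}\,r^{(k-1)/2}/w_1\asymp r^{(k-3)/2}e^{-T+br}\asymp\kappa .$$
Use
$$1,\quad v,\quad u,\quad u^2,\quad \zeta_j,\quad u\zeta_j,\quad \zeta^\top A\zeta,$$
with $A$ symmetric and traceless. Up to constant factors, the limits are $1$, $v$, $|\zeta|^2$, $|\zeta|^4$, $\zeta_j$, $|\zeta|^2\zeta_j$ and $\zeta^\top A\zeta$. These are linearly independent.

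*(c)* Let $w=r+u/r$ with $u\in[0,1]$. The density of $u$ is $\asymp r^{-1}e^{-T+br}\asymp\kappa$. Use $1$, $u$ and $u^2$, where $u=r(w-r)$.

In all three subcases, $\Gamma(s)\ge c\kappa e^{\gamma T}K^{-2}\asymp\Psi$. This proves both lemmas and Theorem 1. ∎

### A.3 Proof of Theorem 2

**The extremal polynomial.** The two equations defining $D$ and $v_1$ have unique solutions by monotonicity. Let
$$P(v)=v^2-(v_1+v_2-2)v+(v_1-1)(v_2-1)+1 .$$
Then $\{e^{-v}P(v)\}'=-e^{-v}(v-v_1)(v-v_2)$, $P(v_1)=2-D$ and $P(v_2)=2+D$. By the defining equations, $e^{-v}P(v)$ equals $M,-M,M$ at $v_0,v_1,v_2$. Hence $e^{-v}|P(v)|\le M$ for all $v\ge0$.

A quadratic $g(v)$ has leading coefficient $a=\sum_jg(v_j)/\prod_{i\ne j}(v_j-v_i)$. Taking $g=P$ shows that $\sum_j\omega_j=1$. For general $g$, the Cauchy–Schwarz inequality gives
$$\mathcal E(g):=\sum_j\omega_je^{-2v_j}g(v_j)^2\ge M^2a^2. \tag{10}$$
Now put $v=\Delta(t-x_1)/2$ and $K=e^{\Delta t-\Delta^2/2}$, so that $L=Ke^{-2v}$.

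**Upper bound.** Let $g=P(v)$, for which $\|g\|^2\sim(\Delta t/2)^4$. On $\{x_1\le t\}$ we have $Lg^2\le KM^2$. In addition,
$$E_1(g^2;\,x_1>t)\le C\kappa K/t,\qquad E_1(\pi g^2)\le2\alpha E_1(Lg^2)\le C\alpha t^4=o(\kappa K).$$
Every design of cost at most $\kappa$ has $E_0s\le\kappa/(1-\alpha)$. Lemma 1 therefore gives
$$1-\rho(s)\le\{1+o(1)\}\,\kappa KM^2(\Delta t/2)^{-4}.$$

**Lower bound.** Let $I_j$ be the interval with right endpoint $t-2v_j/\Delta$ and $P_0(x_1\in I_j)=(1-1/t)\omega_j\kappa$. An interval of any fixed length with that right endpoint has probability much larger than $\kappa$. Hence the lengths of the $I_j$ tend to zero. Let $s=1\{x_1\in I_0\cup I_1\cup I_2\}$. Its cost is at most $(1-1/t)\kappa+\alpha\kappa K\le\kappa$.

First let $g$ be a quadratic in $v$, with leading coefficient $a$. The form $\mathcal E$ is positive definite, so $E_1(sg^2)=\{1+o(1)\}\kappa K\mathcal E(g)$ uniformly in $g$. By (10),
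$$\|g\|\le|a|(\Delta t/2)^2+Ct\,\mathcal E(g)^{1/2}\le\{1+o(1)\}\,M^{-1}(\Delta t/2)^2\,\mathcal E(g)^{1/2}.$$
For general $g\in\mathcal Q$, expand in Hermite polynomials of $(x_2,\dots,x_p)$. Both $E_1(sg^2)$ and $\|g\|^2$ split into sums over the coefficients, which are quadratics in $v$. Thus $\Gamma(s)\ge\{1+o(1)\}\kappa KM^2(\Delta t/2)^{-4}$, and Lemma 1 applies.

**Thresholding.** The design of cost $\kappa$ that selects the largest posteriors is $s=1\{x_1>r\}$. Here $P_0(x_1>r)\sim\kappa$, so $r=t+o(1)$ and $r^{-1}e^{-r^2/2}\asymp\kappa$. For $g=(x_1-r)^2$,
$$E_1(sg^2)\le Cr^{-5}e^{-(r-\Delta)^2/2}\le C\kappa Kt^{-4},\qquad E_1(\pi g^2)\le C\alpha t^4,\qquad \|g\|^2\asymp t^4 .$$
Lemma 1 gives $1-\rho(s)\le C\kappa Kt^{-8}+C\alpha\le Ct^{-4}G(\alpha,\kappa)$. ∎

### A.4 Proof of Theorem 3

Take $q$ and $\tau$ from Lemma 2, and let a subscript $i$ denote evaluation at $X_i$. Define
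$$R=\sum_{i=1}^N\pi_i^2q_i^2+\max_{|S|\le m}\sum_{i\in S}\pi_iq_i^2 .$$
We first show that
$$ER\le Cn_*. \tag{11}$$
By (5), the first sum has mean $N\alpha E_1(\pi q^2)\le Cn_*$. With $\tau'=\alpha\tau/(1-\alpha)$, the maximum is at most $m\tau'+\sum_{i=1}^N(\pi_iq_i^2-\tau')_+$. Since
$$f\,(\pi q^2-\tau')_+\le\alpha\phi_0\,(Lq^2-\tau)_+,$$
the bound (4) gives (11).

Let $\theta'\in\mathcal N$ be a fixed point, and use primes for quantities computed under $\theta'$. Let $\mathbb P_N$ denote the sample average, and let $\widehat\rho$ be the largest eigenvalue of (2). Evaluate the Rayleigh quotient at $H=Yq(X)$, for which $\mathrm{Var}'H\le\alpha'E_1'q^2$. This gives
$$(1-\widehat\rho)\,\alpha'E_1'q^2\le\underbrace{\frac1N\sum_{i\in S}\pi_i'q_i^2+\mathbb P_N(\pi'^2q^2)}_{A_1}+\underbrace{\big|(\mathbb P_N-E_f)(\pi'q^2)\big|}_{A_2}+\underbrace{\Big|\int\pi'q^2(f-f')\Big|}_{A_3}.$$
Here $\alpha'E_1'q^2\ge c\alpha$. By Markov's inequality, it suffices to show that the supremum of each $A_j$ over $S$ and $\theta'\in\mathcal N$ has mean at most $C\alpha\Psi$.

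Put $W(x)=\exp\{C_1(1+|x|^2)/t^2\}$, with $C_1$ a large constant. Gaussian log densities are quadratics whose coefficients are locally Lipschitz in the parameters. Also $\alpha\le\Psi\le t^{-2}$. Hence, throughout $\mathcal N$,
$$\pi'\le\pi W,\qquad q^2\le CW,\qquad |f-f'|\le\alpha\phi_1W+C\Psi(1+|x|^2)\phi_0W .$$
Choose a constant $C_2$ with $E_1(W^4;\,|x|>C_2t)\le\kappa$. On $\{|x|\le C_2t\}$ the function $W$ is bounded. Together with (5), this gives
$$E_1(\pi W^3q^2)\le C\Psi. \tag{12}$$

For $A_1$, splitting at $|x|=C_2t$ yields
$$A_1\le CR/N+C\,\mathbb P_N\big(\pi W^21\{|x|>C_2t\}\big).$$
The right side has mean at most $C\alpha\Psi+C\alpha\kappa\le C\alpha\Psi$.

For $A_2$, each $\pi'$ is a fixed monotone transform of an element of $\mathcal Q$. The functions $\pi'q^2$ therefore form a VC-subgraph class whose index is bounded in terms of $p$. For such a class with envelope $F$, the expected supremum of $|\mathbb P_N-E_f|$ is at most $C(E_fF^2/N)^{1/2}$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1). Take $F=\pi Wq^2$. By (12), $E_fF^2=\alpha E_1(\pi W^2q^4)\le C\alpha\Psi$. The resulting bound is $C(\alpha\Psi/N)^{1/2}\le C\alpha\Psi$, because $n_*\ge1$.

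For $A_3$, use $\pi\phi_0\le2\alpha\phi_1$ and (12):
$$A_3\le\alpha E_1(\pi W^2q^2)+C\alpha\Psi\,E_1\{(1+|x|^2)W^2q^2\}\le C\alpha\Psi .\qquad∎$$

### A.5 Proof of Theorem 4

**Part (i).** We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Let $\epsilon=c_2\min(1,n_*^{-1/2})$, with $c_2$ small. Multiply the joint density of $(X,Y)$ by $e^{\epsilon Yq(X)}$ and normalize. The result is a GMM $\theta'$ with the same major component and $d(\theta',\theta)\le C\epsilon$. In particular, $\theta'\in\mathcal N$ if $n_*\ge t^4$. Also,
$$\log(\alpha'/\alpha)=\epsilon E_1q+O(\epsilon^2+\alpha\epsilon),$$
so $|\log(\alpha'/\alpha)|\ge\epsilon/4$.

Put $u=\epsilon q$ and $a=\pi(e^u-1)$. Since $q\le C$, we have $u\le1$. The Kullback–Leibler divergence between the two conditional laws of a label is
$$\log(1+a)-\pi u\le\pi(e^u-1-u)\le\pi u^2 .$$
For the features, $f'/f=(1+a)/(1+E_fa)$, and hence
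$$\mathrm{KL}(f,f')\le E_f\{a-\log(1+a)\}\le2E_f(\pi^2u^2).$$
For the last step, use $a-\log(1+a)\le a^2/2$ when $u\ge0$. When $u<0$, use
$$a-\log(1+a)=\sum_{j\ge2}|a|^j/j\le\pi^2(e^u-1-u).$$

Given the features, the past answers and the strategy's randomness, an unqueried label $Y_i$ is Bernoulli with parameter $\pi_i$ under $\theta$, and $\pi_i'$ under $\theta'$. By the chain rule and (11), the divergence between the two laws of the whole transcript is at most
$$2\epsilon^2ER\le Cc_2^2\le1/2 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So, under one of the two parameters, the error in $\log\widehat\alpha$ is at least $\epsilon/8$ with probability at least $1/4$.

**Part (ii).** Take $s$ from Lemma 3. On its support, $f'\asymp f$ and $\alpha'\phi_1'\asymp\alpha\phi_1$, uniformly in $\theta'\in\mathcal N$. After rescaling $s$ by a constant, we therefore have $E_{f'}s\le\kappa/2$ and
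$$|g|_s^2:=N\alpha'E_1'(sg^2)\ge cn_*\|g\|^2,\qquad g\in\mathcal Q. \tag{13}$$

Select observation $i$ independently with probability $s(X_i)$, and call the selected set $S$. If $|S|>m$, query nothing and return any value. By Chebyshev's inequality this has probability at most $2/m\le\eta/2$, since $m\ge n_*$. Otherwise, query $S$ and maximize the concave function
$$\sum_{i\in S}Y_i\,\ell(X_i)-N\int s\,e^{\ell}\,dx,\qquad \ell\in\mathcal Q .$$
Read off the estimator from $e^{\widehat\ell}=\widehat\alpha\,\widehat\phi_1$, and return any value if this is not possible.

Write $\ell=\log(\alpha'\phi_1')+g$. The objective, minus its value at $g=0$, is
$$Z(g)-N\alpha'E_1'\{s(e^g-1-g)\},\qquad Z(g)=\sum_{i\in S}Y_ig(X_i)-N\alpha'E_1'(sg).$$
The functional $Z$ is linear and centered, with $EZ(g)^2\le|g|_s^2$. Expand in a $|\cdot|_s$-orthonormal basis and apply Markov's inequality. With probability at least $1-\eta/2$, we obtain $|Z(g)|\le K|g|_s$ for all $g$, where $K=(2\dim\mathcal Q/\eta)^{1/2}$.

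On the sphere $|g|_s=4K$, (13) and the assumption on $n_*$ give
$$\sup_{|x|\le2t}|g|\le Ct^2\|g\|\le Ct^2Kn_*^{-1/2}\le1 .$$
Thus $e^g-1-g\ge g^2/3$ on the support of $s$, and the increment of the objective is at most $4K^2-16K^2/3<0$. By concavity, the maximizer $\widehat g$ exists and lies inside this sphere. Hence $\|\widehat g\|\le C(\eta n_*)^{-1/2}$.

Near $g=0$, the log mass, mean and covariance of $\phi_1'e^g$ are Lipschitz functions of $g$, uniformly in $\theta'\in\mathcal N$. Therefore $d(\widehat\theta,\theta')\le C(\eta n_*)^{-1/2}$. ∎
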